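# A rank threshold for routing redundancy in the stabilization of single-input plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller reaches a single-input linear plant over several paths with different delays and independent Bernoulli packet losses, and the actuator adds up what arrives. The packets can be weighted copies of one signal, or they can all be designed separately. We ask how many linearly independent signals are needed for mean-square stabilization. For plants with at most $n$ poles outside the unit circle and none on it, there is a sharp threshold: the largest $m$ with $m(m+1)/2\le n$. With $m$ signals one can stabilize whatever unrestricted packets stabilize, once the delivery odds of every path are multiplied by $n$. With fewer signals no factor depending only on $n$ is enough, even for nonlinear controllers and weights that follow a predetermined schedule. With $q$ signals, $m\le q\le n$, and constant weights, the worst-case factor is of order $n/q$, up to a logarithm when $q<2m$.

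## 1. Introduction

A wireless control network can protect actuation data by routing it over several paths at once. These paths usually differ in both delay and reliability, so the designer has to decide what to send on each of them.

Two answers have been proposed. In Smarra et al. (2015) all paths carry copies of one signal, and the actuator weights each copy according to its path. Copies with a common delay are studied in Mesquita et al. (2012). Di Girolamo et al. (2015) observed that a control loop has no reason to send equal packets, and designed a separate gain for each path. For a single-input plant the stacked gain has rank one in the first scheme and arbitrary rank in the second. The intermediate ranks also have a concrete meaning. A gain of rank $q$ can be implemented by multicasting one packet of $q$ real numbers, to which the actuator applies weights that depend on the path. To our knowledge, it has not been asked which rank is needed.

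We answer this question for mean-square stabilization of single-input plants with no poles on the unit circle, under independent losses. The price of a rank restriction is measured by the factor by which the delivery odds of all paths must be raised to make up for it. The worst-case price of copies is 1 for one unstable pole, exactly 2 for two, and infinite for three. In general, rank $q$ has a finite price if and only if the number of unstable poles is less than $(q+1)(q+2)/2$. The number of paths and their delays do not enter this condition.

Section 2 describes the network and Section 3 states the problem.

In Section 4 we reduce stabilizability with a given rank to a least-norm problem. Tests of this kind are known for a delay-free channel (Elia, 2005), for one input delay (Zhang et al., 2015), for several channels with different delays (Wang et al., 2024), and for receivers that combine randomly delayed packets with given weights (Li et al., 2024). These are the closest results we know. They decide stabilizability for a given architecture, whereas we need to compare architectures over all networks. We include a short proof of the form we need, based on the predictor transformation of Artstein (1982).

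Section 5 contains the main result. Its upper bounds start from the rank reduction argument of Barvinok (1995) and Pataki (1998), which we refine to control the Frobenius norm. Its lower bounds use triangular matrices, which are known to be extremal among affine spaces of matrices with rank bounded below (see de Seguins Pazzis, 2011). The new point is that delays and losses can force this extremal structure on every stabilizing controller. For plants with distinct poles we also bound the price of copies, using the polarization inequality of Galicer et al. (2026).

## 2. Network Modeling

We use the model of Di Girolamo et al. (2015) with a scalar plant input. A *network* consists of $r$ paths, where path $i$ has an integer delay $d_i\ge1$ and a loss probability $p_i\in(0,1)$. The plant evolves as

$$x(k+1)=Ax(k)+B\sum_{i=1}^r\sigma_i(k)\,u_i(k-d_i),\tag{1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^n$ and $u(k)=0$ for $k<0$. The variables $\sigma_i(k)\in\{0,1\}$ are independent over $i$ and $k$, and $\mathbb P[\sigma_i(k)=0]=p_i$. The *odds* of path $i$ are $s_i=(1-p_i)/p_i$.

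Throughout, a *plant* is a controllable pair $(A,B)$ such that all eigenvalues of $A$ have modulus greater than one. Modes inside the unit circle can be deleted, since they have finite energy whenever the input does. Thus $n$ counts the unstable poles.

Let $\mathcal F_k$ be generated by $\sigma(0),\dots,\sigma(k-1)$. A *policy* assigns to each initial state a sequence of $\mathcal F_k$-measurable vectors $u(k)\in\mathbb R^r$. It is *stabilizing* if

$$\sum_{k\ge0}E\big(|x(k)|^2+|u(k)|^2\big)<\infty\quad\text{for every }x(0).$$

Our impossibility results therefore cover nonlinear controllers with memory and with knowledge of past arrivals. The controllers we construct are linear and use only the plant state and the packets already sent.

Put $v_i(k)=\sqrt{p_i(1-p_i)}\,u_i(k)$. Separating each $\sigma_i(k)$ into its mean and its fluctuation turns (1) into

$$x(k+1)=Ax(k)+B\sum_i\sqrt{s_i}\,v_i(k-d_i)+Bw(k),$$

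where $w(k)$ is $\mathcal F_{k+1}$-measurable and

$$E[w(k)\mid\mathcal F_k]=0,\qquad E[w(k)^2\mid\mathcal F_k]=\sum_iv_i(k-d_i)^2.\tag{2}$$

Let $T=A^{-1}$, and let $\hat B$ be the $n\times r$ matrix with columns $\sqrt{s_i}\,T^{d_i}B$. The predicted state

$$z(k)=x(k)+\sum_i\sum_{j=1}^{d_i}\sqrt{s_i}\,T^{d_i-j+1}B\,v_i(k-j)$$

satisfies

$$z(k+1)=Az(k)+\hat Bv(k)+Bw(k),\qquad z(0)=x(0).\tag{3}$$

A prime denotes transposition, and $\|\cdot\|$ is the Frobenius norm.

## 3. Problem Formulation

A policy has *rank $q$* if $u(k)=Hy(k)$ for a constant $r\times q$ matrix $H$. Here $y(k)\in\mathbb R^q$ is the common packet, and row $i$ of $H$ holds the weights for path $i$. Equivalently, $v(k)$ stays in a fixed subspace $\mathcal L\subseteq\mathbb R^r$ of dimension at most $q$. The weights are designed together with the controller.

A policy has *scheduled rank $q$* if $v(k)\in\mathcal L_k$ for deterministic subspaces $\mathcal L_k$ of dimension at most $q$. This covers all time-varying gains of rank at most $q$ that are designed a priori.

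**Problem 1.** Given $n$ and $q$, find the smallest factor $\Gamma(n,q)$ with the following property. Whenever a plant of order at most $n$ can be stabilized over a network, it can be stabilized by a policy of rank $q$ after all odds are multiplied by $\Gamma(n,q)$. If there is no such factor, set $\Gamma(n,q)=\infty$.

For reliable paths, multiplying the odds by a factor is nearly the same as dividing the loss probabilities by it.

## 4. Co-design of controller and weights for a given network

Let $U$ be a real matrix with $r$ rows, columns $U_0,U_1,\dots$ and finite norm. Define

$$\Psi(U)=\sum_{t\ge0}T^{t+1}\hat BU_t=\sum_{i,t}\sqrt{s_i}\,U_{it}\,T^{d_i+1+t}B.$$

We call $U$ a *plan* if $\Psi(U)=B$. The inputs $-U_t$ then cancel, on average, a unit value of $w$ in (3). Let

$$\tau_q=\inf\{\|U\|^2:\ U\text{ is a plan of rank at most }q\},\qquad \tau=\tau_r.$$

These numbers are positive, and they are finite by controllability.

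**Theorem 1.** *A stabilizing policy of rank $q$ exists if and only if $\tau_q<1$. It can then be taken of the form $v(k)=Kz(k)$. The value $\tau$ is attained by a plan of rank at most $n$. With $M=|\det A|$,*

$$\frac{M^2-1}{\sum_is_i}\le\tau\le\frac{M^2-1}{\sum_is_iM^{-2d_i}},\tag{4}$$

*and the upper bound is an equality when $n=1$.*

*Proof:* Fix a subspace $\mathcal L$ with orthogonal projector $\Pi$, and set

$$G=\sum_{t\ge0}T^{t+1}\hat B\Pi\hat B'(T')^{t+1},\qquad\text{so that}\qquad AGA'=G+\hat B\Pi\hat B'.$$

The range of $G$ consists of the vectors $\Psi(U)$ for which all columns of $U$ lie in $\mathcal L$. It is $T$-invariant. By controllability, it contains $B$ if and only if $G\succ0$.

Suppose $G$ is singular. Then there is no plan with columns in $\mathcal L$. By (3), every policy with values in $\mathcal L$ has $T^kEz(k)\in x(0)+\operatorname{range}G$. This cannot tend to zero when $x(0)\notin\operatorname{range}G$, so no such policy is stabilizing.

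Suppose $G\succ0$, and write $P=G^{-1}$ and $|z|_P^2=z'Pz$. The least-norm plan with columns in $\mathcal L$ is $U_t=\Pi\hat B'(T')^{t+1}PB$. Its rank is at most $n$ and its squared norm is $\theta=B'PB$. By least squares,

$$\min_{v\in\mathcal L}\ \big(|Az+\hat Bv|_P^2+|v|^2\big)=z'A'(G+\hat B\Pi\hat B')^{-1}Az=|z|_P^2.$$

The minimum is attained at $v=Kz$ with $K=-\Pi\hat B'T'P$, and $A+\hat BK=GT'G^{-1}$ is Schur stable. Define

$$V(k)=|z(k)|_P^2+\theta\sum_i\sum_{j=1}^{d_i}v_i(k-j)^2.$$

By (2) and (3),

$$E[V(k+1)\mid\mathcal F_k]-V(k)=|Az(k)+\hat Bv(k)|_P^2-|z(k)|_P^2+\theta|v(k)|^2\ge(\theta-1)|v(k)|^2,$$

with equality for $v(k)=Kz(k)$.

If $\theta\ge1$, then $EV(k)\ge V(0)>0$ for $x(0)\ne0$, so no policy with values in $\mathcal L$ is stabilizing. If $\theta<1$, the gain $K$ gives $(1-\theta)\sum_kE|v(k)|^2\le V(0)$. Then $w$ has finite energy by (2). So does $z$, because $A+\hat BK$ is stable, and hence so does $x$. Letting $\mathcal L$ range over the subspaces of dimension at most $q$ proves the test.

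For (4), let $G_0=\sum_{t\ge1}T^tBB'(T')^t$, so that $AG_0A'=G_0+BB'$. Taking determinants gives $B'G_0^{-1}B=M^2-1$, and hence $BB'\preceq(M^2-1)G_0$. It follows that

$$M^{-2}G_0\preceq TG_0T'\preceq G_0,$$

with equality on the left when $n=1$. For $\Pi=I$ we have $G=\sum_is_iT^{d_i}G_0(T')^{d_i}$ and $\tau=B'G^{-1}B$, which gives (4). ∎

In particular, with unrestricted packets a network stabilizes every plant with $|\det A|=M$ if and only if $\sum_is_iM^{-2d_i}>M^2-1$.

Multiplying all odds by $c$ divides every $\tau_q$ by $c$. Theorem 1 therefore turns Problem 1 into the evaluation of

$$\Gamma(n,q)=\sup\ \tau_q/\tau,\tag{5}$$

where the supremum is over all networks and all plants of order at most $n$. It also shows that $\Gamma(n,q)=1$ for $q\ge n$.

**Example.** Let $A$ have characteristic polynomial $\lambda^n-M$, with $M>1$. Take $n$ paths with equal odds $s$ and delays $n,\dots,2n-1$. Since $T^n=I/M$, the first coordinate of $\Psi(U)$ in the basis $B,TB,\dots,T^{n-1}B$ is $\sum_{i,t}S_{it}U_{it}$, where

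$$S_{it}=\begin{cases}\sqrt s\,M^{-j}&\text{if }d_i+1+t=jn\text{ for an integer }j,\\0&\text{otherwise.}\end{cases}$$

The rows of $S$ have disjoint supports. They have a common norm $\beta$, because $j$ runs over $2,3,\dots$ in each of them. Hence $S$ has operator norm $\beta$, and a plan of rank at most $q$ satisfies $1\le\beta\sqrt q\,\|U\|$. For $q\le n$, equality is attained by keeping $q$ rows of $S$ and dividing them by $q\beta^2$. Therefore

$$\tau_q/\tau=n/q\qquad(1\le q\le n).\tag{6}$$

For this plant, optimally weighted copies on all $n$ paths do no better than one path alone.

## 5. Co-design of controller and weights over all networks

**Theorem 2.** *Let $m$ be the largest integer with $m(m+1)/2\le n$.*

*(i) If $m\le q\le n$, then*

$$\frac nq\le\Gamma(n,q)\le\min\Big\{n,\ c\,\frac nq\Big\},$$

*where $c=7$ if $q\ge2m$, and $c=16+12\ln(2m+1)$ otherwise.*

*(ii) If $1\le q<m$, then $\Gamma(n,q)=\infty$. More precisely, fix any $\lambda>1$ and the plant of order $m(m+1)/2$ with all poles at $\lambda$. Then $\tau_q/\tau$ is unbounded over networks of $m$ paths.*

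*(iii) If $1\le q<m$, then for every $\eta>0$ there are a plant of order $m(m+1)/2$ and a network of $m$ paths such that $\tau<\eta$ and no policy of scheduled rank $q$ is stabilizing.*

*Proof:* The lower bound in (i) is (6). Steps 1 and 2 prove the upper bounds, Step 3 proves (ii), and Step 4 proves (iii).

*Step 1: reduction to rank $m$.* Write a plan of rank $h$ as $U=X\Theta Y'$, where $X$ and $Y$ have $h$ orthonormal columns and $\Theta\succ0$ is diagonal. Let

$$\mathcal K=\{\Delta=\Delta'\in\mathbb R^{h\times h}:\ \Psi(X\Delta Y')=0\}.$$

Then $\dim\mathcal K\ge h(h+1)/2-n$. Suppose $\Delta\in\mathcal K$ and $\Theta+\Delta$ is positive semidefinite and singular. Then $X(\Theta+\Delta)Y'$ is a plan of smaller rank, and its nonzero singular values are the nonzero eigenvalues of $\Theta+\Delta$.

Start from an optimal plan of rank at most $n$, for which $\nu:=\operatorname{tr}\Theta\le\sqrt{n\tau}$. If $h>m$, there is a nonzero $\Delta\in\mathcal K$, and we choose its sign so that $\operatorname{tr}\Delta\le0$. It then has a negative eigenvalue, so a positive multiple of it takes $\Theta$ to the boundary of the semidefinite cone. The rank drops and the trace does not increase. Repeating this gives a plan of rank at most $m$ and norm at most $\nu$. Hence $\tau_m\le n\tau$.

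*Step 2: control of the Frobenius norm.* Start again from the optimal plan, and suppose $h\ge m+2$. Let

$$\mathcal K_0=\{\Delta\in\mathcal K:\ \operatorname{tr}\Delta=\operatorname{tr}(\Theta\Delta)=0\},$$

with dimension $D$ and orthogonal projector $Q$. Since $2n\le(m+1)(m+2)-2$,

$$2D\ge(h-m-1)(h+m+2)-2\ge(h-m-1)(h+m)>0.$$

For a standard Gaussian vector $g\in\mathbb R^h$ and a symmetric matrix $S$, one has $E(g'Sg)^2=(\operatorname{tr}S)^2+2\|S\|^2$. Summing over an orthonormal basis of $\mathcal K_0$ gives $E\|Q(gg')\|^2=2D$. Also $E(g'\Theta g)^2\le3\nu^2$. Hence some $g\ne0$ satisfies

$$3\nu^2\|Q(gg')\|^2\ge2D\,(g'\Theta g)^2>0.$$

For this $g$, put

$$\Delta=-(g'\Theta g)\,\frac{Q(gg')}{\|Q(gg')\|^2}.$$

Then $g'(\Theta+\Delta)g=0$ and $\|\Delta\|^2\le3\nu^2/(2D)$. So $\Theta+t\Delta$ is positive semidefinite and singular for some $t\in(0,1]$. Its trace is still $\nu$. Since $\Delta$ is orthogonal to $\Theta$, the squared norm has increased by at most $3\nu^2/(2D)$.

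For $q\ge m+1$, repeat this move until the rank is at most $q$. Each value of $h$ occurs at most once, so

$$\frac{\tau_q}{\tau}\le1+\sum_{h>q}\frac{3n}{(h-m-1)(h+m)}=1+\frac{3n}{2m+1}\sum_{j=q-m}^{q+m}\frac1j.\tag{7}$$

For $2m\le q\le n$, the right side is at most $1+3n/(q-m)\le7n/q$.

To pass from rank $m+1$ to rank $m$, take a nonzero $\Delta\in\mathcal K$. Scale it so that $\Theta^{-1/2}\Delta\Theta^{-1/2}$ has operator norm 1 and eigenvalue $-1$. Then $\Theta+\Delta$ is singular and $0\preceq\Theta+\Delta\preceq2\Theta$. Hence $\tau_m\le4\tau_{m+1}$. For $m\le q<2m$ and $q\le n$, (7) now gives

$$\frac{\tau_q}{\tau}\le4+\frac{12n}{2m+1}\big(1+\ln(2m+1)\big)\le\frac nq\big(16+12\ln(2m+1)\big).$$

This proves (i).

*Step 3: constant weights below the threshold.* From here on we take $n=m(m+1)/2$ with $m\ge2$. Write the plant with all poles at $\lambda$ as $T=\lambda^{-1}e^N$, where $N^n=0$ and $B,NB,\dots,N^{n-1}B$ is a basis. For an integer $\delta\ge2$, choose

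$$d_i+1=i\delta,\qquad\sqrt{s_i}=\lambda^{i\delta}\delta^{i-1},\qquad i=1,\dots,m.$$

In this step, $C$ denotes constants that depend only on $m$ and $\lambda$.

Given $U$, define the $m\times n$ matrix $W$ by

$$\sum_tU_{it}T^t=\sum_{j=0}^{n-1}W_{ij}N^j.$$

Every row is transformed by the same bounded linear map from $\ell^2$ onto $\mathbb R^n$, and this map does not depend on $\delta$. Thus $\operatorname{rank}W\le\operatorname{rank}U$ and $\|W\|\le C\|U\|$. Moreover, every $W$ arises from some $U$ with $\|U\|\le C\|W\|$.

Put $Z_{ij}=\delta^{i-1-j}W_{ij}$. This rescales rows and columns, so it preserves the rank. Writing $\zeta$ for $\delta N$, we see that $U$ is a plan if and only if

$$\sum_{i=1}^m\sum_{j=0}^{n-1}Z_{ij}\,\zeta^je^{i\zeta}=1+O(\zeta^n).\tag{8}$$

Here $i$ is the path index, so the exponentials are real.

We use the classical argument for Hermite–Padé approximation of exponentials (see Mahler, 1968). The $n$ functions $\zeta^je^{i\zeta}$ with $0\le j<i\le m$ form a fundamental system for a constant-coefficient differential equation of order $n$. Their Taylor polynomials of degree less than $n$ are therefore a basis. So (8) has exactly one solution $Z^*$ supported on $j<i$, and $Z^*$ does not depend on $\delta$.

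Every entry $Z^*_{i,i-1}$ is nonzero. Indeed, replacing $\zeta^{i-1}e^{i\zeta}$ by the constant 1 gives another fundamental system of order $n$. If $Z^*_{i,i-1}=0$, then (8) would give a nontrivial combination of this system vanishing to order $n$ at zero, which is impossible. Hence the first $m$ columns of $Z^*$ form an invertible triangular matrix.

The matrix $W^*$ corresponding to $Z^*$ has $|W^*_{ij}|\le|Z^*_{ij}|$. Therefore $\tau\le C$.

For an arbitrary plan, the entries with $j\ge i$ satisfy $|Z_{ij}|\le C\|U\|/\delta$. By (8), the other entries of $Z-Z^*$ are fixed linear functions of these. Hence

$$\|Z-Z^*\|\le C\|U\|/\delta.$$

If $\operatorname{rank}U<m$, the left side is at least the $m$-th singular value of $Z^*$, which is positive. Thus $\tau_{m-1}\ge\delta^2/C$. Letting $\delta\to\infty$ proves (ii).

*Step 4: scheduled weights below the threshold.* We use the same plants, but now the delays are fixed and $\lambda\ge2$ is large.

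Split the integers $2,\dots,n+1$ into consecutive blocks of lengths $m,m-1,\dots,1$. Define $d_i$ and $b_i$ by writing block $i$ as $\{d_i+1,\dots,b_i\}$. Then

$$b_i=d_i+1+m-i,\qquad b_{m-1}=n,\qquad b_m=n+1.$$

Take $\sqrt{s_i}=\gamma\lambda^{b_i}$ with $\gamma>0$. Given $U$, put $Z_{it}=\gamma\lambda^{m-i-t}U_{it}$. Writing $\omega$ for $\lambda T$, we have for every real $a$

$$\Psi(U)=aB\iff\sum_{i,t}Z_{it}\,\omega^{d_i+1+t}=a\ \text{ in }\mathbb R[\omega]/(\omega-1)^n.\tag{9}$$

The positions $t\le m-i$ correspond to $\omega^2,\dots,\omega^{n+1}$, which form a basis of this algebra. So for $a=1$ there is exactly one solution $Z^*$ supported on these positions. The polynomial $1-\sum Z^*_{it}\omega^{d_i+1+t}$ has a positive root of multiplicity at least $n$. By Descartes' rule of signs, all its $n+1$ displayed coefficients are nonzero. In particular $Z^*_{i,m-i}\ne0$, so columns $0,\dots,m-1$ of $Z^*$ are independent.

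The plan corresponding to $Z^*$ shows that $\tau\le\|Z^*\|^2/\gamma^2$ for every $\lambda$. Fix $\gamma$ so that this is less than $\eta$. The constants below, and the meaning of "$\lambda$ large", depend only on $m$ and $\gamma$.

Suppose that a policy with $v(k)\in\mathcal L_k$ is stabilizing, and fix $x(0)\ne0$. The numbers

$$\varepsilon_k=Ew(k)^2=\sum_iEv_i(k-d_i)^2$$

tend to zero. They are not all zero, since otherwise $v=0$ and $x$ diverges. Let $\bar\varepsilon=\varepsilon_{k_0}>0$ be their maximum.

We first isolate the response of the policy to the losses at time $j$. Since $T^kz(k)\to0$ in mean square, (3) gives

$$x(0)+\sum_{k\ge0}T^{k+1}\big(\hat Bv(k)+Bw(k)\big)=0.$$

Apply the orthogonal projection $\mathcal D_j=E[\,\cdot\mid\mathcal F_{j+1}]-E[\,\cdot\mid\mathcal F_j]$. It fixes $w(j)$, and it annihilates $x(0)$, every other $w(k)$, and $v(k)$ for $k\le j$. So the random matrix $U^j$ with columns $U^j_t=-\mathcal D_jv(j+1+t)$ satisfies

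$$\Psi(U^j)=w(j)B,\qquad U^j_t\in\mathcal L_{j+1+t},\qquad E(U^j_{it})^2\le\varepsilon_{j+d_i+1+t}.\tag{10}$$

The middle property holds because the subspaces are deterministic.

Let $Z^j$ correspond to $U^j$. Its entries with $t>m-i$ have root mean square at most $\gamma\lambda^{m-i-t}\sqrt{\bar\varepsilon}$. By (9), they determine the remaining entries of $Z^j-w(j)Z^*$ linearly. The coefficients grow only polynomially in $t$, because $\omega$ is unipotent. Minkowski's inequality gives

$$\big(E\|Z^j-w(j)Z^*\|^2\big)^{1/2}\le C\sqrt{\bar\varepsilon}/\lambda.\tag{11}$$

At position $(i,m-i)$, (10) and (11) give

$$\gamma\sqrt{\varepsilon_{j+b_i}}\ge|Z^*_{i,m-i}|\sqrt{\varepsilon_j}-C\sqrt{\bar\varepsilon}/\lambda.$$

Starting from $j=k_0$, apply this inequality $m-1$ times, each time with $b_i=n$ or $b_i=n+1$. Put $j_0=k_0+(m-1)n$. For $\lambda$ large we obtain a constant $c_0>0$ such that

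$$\varepsilon_j\ge c_0\bar\varepsilon\qquad\text{for }j=j_0,\dots,j_0+m-1.$$

For each of these $j$, (11) gives $E\|Z^j-w(j)Z^*\|^2\le(C'/\lambda)^2Ew(j)^2$. So there is an outcome for which

$$w(j)\ne0\quad\text{and}\quad\|Z^j/w(j)-Z^*\|\le C'/\lambda.$$

At that outcome, take column $t=j_0+m-1-j$ of $Z^j/w(j)$. By (10) it lies in $\Lambda\mathcal L_{j_0+m}$, where $\Lambda=\operatorname{diag}(\lambda^{m-i})$. As $j$ varies, $t$ takes all the values $0,\dots,m-1$. This one subspace therefore contains $m$ vectors within $C'/\lambda$ of the $m$ independent columns of $Z^*$. For $\lambda$ large these vectors are independent, so $\dim\mathcal L_{j_0+m}\ge m>q$. This proves (iii). ∎

Table 1 lists the first values of the threshold. By (iii), they are the same for constant and for scheduled weights. For copies, Theorem 2 gives $\Gamma(1,1)=1$, $\Gamma(2,1)=2$ and $\Gamma(3,1)=\infty$.

| Unstable poles | 1–2 | 3–5 | 6–9 | 10–14 | 15–20 |
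|---|---|---|---|---|---|
| Least rank with a finite price | 1 | 2 | 3 | 4 | 5 |

*Table 1. The rank threshold.*

The plants in Steps 3 and 4 have a repeated pole. For a fixed plant with distinct poles, the price of copies is bounded over all networks. We use the following result of Galicer et al. (2026, Theorem 1), which extends Martínez and Ortega-Moreno (2026). For finitely many real unit vectors $a_l$ and numbers $\beta_l>0$, there is a real unit vector $y$ with

$$\sum_l\frac{\beta_l^2}{(y'a_l)^2}\le\Big(\sum_l\beta_l\Big)^2.\tag{12}$$

**Theorem 3.** *Suppose that $T$ has distinct eigenvalues $\alpha_1,\dots,\alpha_n$. Let $\kappa$ be the condition number of the positive definite matrix*

$$F_{jl}=\frac{\sqrt{(1-|\alpha_j|^2)(1-|\alpha_l|^2)}}{1-\alpha_j\bar\alpha_l}.$$

*Then $\tau_1\le\kappa n\tau$ for every network. The coefficient $n$ cannot be replaced by a smaller number valid for all such plants.*

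*Proof:* Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $F$. For $f\in\ell^2$ write $f(\alpha)=\sum_tf_t\alpha^t$. The map

$$R:\ f\mapsto\big(\sqrt{1-|\alpha_j|^2}\,f(\alpha_j)\big)_j$$

satisfies $RR^*=F$. Hence $|Rf|^2\le\mu_+\|f\|^2$, and any values $f(\alpha_j)$ can be interpolated with $\mu_-\|f\|^2\le|Rf|^2$. If these values respect complex conjugation, $f$ can be replaced by its real part.

Let $e_j=(\sqrt{s_i}\,\alpha_j^{d_i+1})_i$ and $h_j=\sqrt{1-|\alpha_j|^2}/|e_j|$. By controllability, a matrix with rows $f_i$ is a plan if and only if $\sum_i(e_j)_if_i(\alpha_j)=1$ for all $j$. The Cauchy–Schwarz inequality then gives

$$\sum_jh_j^2\le\mu_+\tau.$$

For a real unit vector $y$ with all $y'e_j\ne0$, interpolating $f(\alpha_j)=1/(y'e_j)$ gives the rank-one plan $U_t=f_ty$. Therefore

$$\mu_-\tau_1\le\sum_jh_j^2\,\frac{|e_j|^2}{|y'e_j|^2}.$$

A real $\alpha_j$ contributes $h_j^2/(y'a)^2$, with $a=e_j/|e_j|$. A conjugate pair contributes at most $(2h_j)^2/(y'a)^2$, where $a$ is the longer of $\operatorname{Re}e_j$ and $\operatorname{Im}e_j$, normalized. Choosing $y$ by (12),

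$$\mu_-\tau_1\le\Big(\sum_jh_j\Big)^2\le n\sum_jh_j^2\le n\mu_+\tau.$$

In the example of Section 4 we have $\tau_1=n\tau$, and $F\to I$ as $M\downarrow1$. This proves the last claim. ∎

## 6. Conclusion

For single-input plants with independent losses and an additive actuator, sending different packets on different paths can be worth an arbitrarily large factor in delivery odds as soon as there are three unstable poles. Yet few independent signals are needed. With $n$ unstable poles, a common packet of $\lfloor(\sqrt{8n+1}-1)/2\rfloor$ numbers comes within a factor $n$ of the unrestricted design on every network. No shorter packet has a bound that depends on $n$ alone.

The threshold is exact, but the finite values of $\Gamma(n,q)$ are in general determined only up to a constant, and up to a logarithm for $m\le q<2m$. We do not know whether that logarithm is necessary. Plants with several inputs, correlated losses, and the rank needed to approach the optimal LQR cost remain to be studied.
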